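# Why does the distribution balancing weighting control the relative error of weights? A one-derivative proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution balancing weighting of Katsumata (2024) fits a possibly misspecified propensity score model by minimizing the Kullback–Leibler divergence between true and working weights. Its main guarantee is a sharp bound on the relative error of the weights by this divergence, valid when the working score is at least a fixed fraction of the true one. I prove this bound, with its exact constant and all cases of equality, from one derivative and Rolle's theorem. For outcomes with bounded conditional mean, the same lemma repairs the accompanying bias bound, which is false as printed. I also prove the accompanying mean squared error bound, with a smaller constant, when the weights are evaluated at an interior limit of a logistic model with an intercept, the true score is bounded below, and the outcome has a bounded conditional second moment. Statements about limits assume the usual conditions for M-estimation.

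**Keywords:** inverse probability weighting; Kullback–Leibler divergence; missing data; model misspecification; Rolle's theorem

## 1. Introduction

Inverse probability weighting (IPW) divides by an estimated probability, so its accuracy depends on the relative error of that estimate. Tan (2020) made this precise. He bounded the mean squared error (MSE) of the IPW estimator by the relative error, and the relative error by a Kullback–Leibler (KL) divergence. Katsumata (2024) took that divergence as a loss function and called the resulting method the distribution balancing weighting (DBW).

I take the main theorem of Katsumata (2024) to be his proposition 3, which supplies the sharp link between the loss and the error. If the working score $p$ and the true score $\pi$ satisfy $p\ge a\pi$ for some $a\in(0,1)$, it states that

$$
\mathbb E\Big[\Big(\frac{\pi}{p}-1\Big)^2\Big]\le \frac{(1-a)^2}{a(1-a+a\log a)}\;\mathbb E\Big[\mathrm{KL}\Big(\frac R\pi,\frac Rp\Big)\Big],
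$$

where $R$ is the response indicator. The constant is $2$ for $a=1$, and the DBW minimizes the right side in the limit.

Behind this theorem is a known inequality between $(t-1)^2$ and $t-1-\log t$. The proofs of its sharp form that I know show that the *quotient* of these functions is monotone. They either differentiate the quotient and then prove a second logarithmic inequality (Shrotriya and Neykov, 2022), or use an integral representation (see Nishiyama and Sason, 2020).

In this paper, I work with a *difference* of the two functions. One differentiation removes the logarithm and leaves two linear factors. Rolle's theorem then locates the only unknown critical point, so the sharp constant never has to be estimated. The main theorem follows by taking expectations.

Section 2 illustrates the argument and Section 3 gives the proofs. Propositions 1–4 below are numbered to match those of Katsumata (2024). Proposition 3 is proved at full strength, and its inequality needs only Sections 3.1 and 3.2. Propositions 2 and 4 require corrections, which I justify by counterexamples. Section 3.6 compares the proof with earlier ones.

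## 2. A numerical example

Let $a=1/2$, so that the ratio $t=\pi/p$ is at most $2$. The constant in the theorem is $\kappa=1/(1-\log 2)\approx3.259$, and the task is to show that

$$
g(t)=\kappa(t-1-\log t)-(t-1)^2
$$

is nonnegative on $(0,2]$. Some rounded values are as follows.

| $t$ | $0.5$ | $1$ | $\kappa/2\approx1.629$ | $2$ | $2.5$ |
|---|---|---|---|---|---|
| $g(t)$ | $0.379$ | $0$ | $0.064$ | $0$ | $-0.348$ |

The function falls to zero at $1$, rises until $\kappa/2$, and returns to zero at $2$. It has no other turning point, and therefore cannot be negative before $2$. The general proof is this observation.

## 3. Proposed proof

### 3.1 Setup

Let $(Y_i,R_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,R,X)$, where $R\in\{0,1\}$ and $Y$ is observed when $R=1$. Assume that $Y$ and $R$ are independent given $X$, and that $\pi=\Pr(R=1\mid X)\in(0,1)$. Write $m=\mathbb E[Y\mid X]$ and $\mu=\mathbb E[Y]$.

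A *working score* is any fixed measurable function $p=p(X)$ with values in $(0,1]$. As in Tan (2020), fitted coefficients are held fixed inside expectations. Define

$$
r=\pi/p,\qquad \phi(t)=t-1-\log t\quad(t>0).
$$

The function $\phi$ is positive except at $t=1$, where it vanishes. The generalized KL divergence of two positive numbers is $\mathrm{KL}(u,v)=u\log(u/v)-u+v=u\,\phi(v/u)$, and $\mathrm{KL}(0,0)=0$. Since $\mathbb E[R/\pi\mid X]=1$, the divergence between the true and working weights is

$$
D(p)=\mathbb E\Big[\mathrm{KL}\Big(\frac R\pi,\frac Rp\Big)\Big]=\mathbb E\Big[\frac R\pi\,\phi(r)\Big]=\mathbb E[\phi(r)]. \tag{1}
$$

The relative error of the weights is $\xi(p)=\mathbb E[(r-1)^2]$.

### 3.2 One derivative

Put $\kappa(1)=2$, and $\kappa(b)=(b-1)^2/\phi(b)$ for $b>1$.

**Lemma 1** (Scalar inequality): Let $b\ge1$. Then $2\le\kappa(b)\le2b$, and

$$
(t-1)^2\le\kappa(b)\,\phi(t)\qquad\text{for }0<t\le b, \tag{2}
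$$

with equality exactly when $t\in\{1,b\}$.

*Proof.* Write $\kappa=\kappa(b)$ and $g(t)=\kappa\phi(t)-(t-1)^2$. Then

$$
g(1)=g(b)=0,\qquad g'(t)=\frac{(t-1)(\kappa-2t)}{t}.
$$

If $b>1$, Rolle's theorem gives a zero of $g'$ in $(1,b)$, and it can only be $\kappa/2$. If $b=1$, then $\kappa/2=1$. In both cases $1\le\kappa/2\le b$. Hence $g$ strictly decreases to $g(1)=0$ on $(0,1]$, strictly increases on $[1,\kappa/2]$, and strictly decreases to $g(b)=0$ on $[\kappa/2,b]$. □

### 3.3 What the loss function minimizes

Given a working model $\{p_\beta:\beta\in\Theta\}$, let $\ell_\beta=R/p_\beta+\log p_\beta$. The DBW estimator $\hat\beta$ minimizes the sample mean $L_n(\beta)$ of $\ell_\beta$. Write $L(\beta)=\mathbb E[\ell_\beta]$. Katsumata (2024, Section 3) leaves the conditions for convergence implicit, and I use the usual ones. None of them requires the model to be correct.

**Condition A:** The set $\Theta\subset\mathbb R^d$ is compact, $p_\beta(x)$ is continuous in $\beta$, both $\sup_\beta|\ell_\beta|$ and $\log\pi$ are integrable, and $L$ has a unique minimizer $\beta^*$.

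I use one external result, the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). For independent and identically distributed data, if a function is continuous in a parameter on a compact set and is dominated by an integrable variable, then its expectation is continuous and its sample mean converges to that expectation uniformly in probability.

Let $f$ be the density of $X$ with respect to some measure $\nu$. The respondents have the sub-density $f_1=\pi f$, which weighting turns into $f_1/p=rf$.

**Proposition 1** (Distribution balance): For every working score, $D(p)=\int\mathrm{KL}(f,f_1/p)\,d\nu$. Under condition A, $\beta^*$ minimizes $D(p_\beta)$, and both $\hat\beta\to\beta^*$ and $D(p_{\hat\beta})\to D(p_{\beta^*})$ in probability.

*Proof.* The first claim follows from (1) and $\mathrm{KL}(f,rf)=f\phi(r)$. With $r=\pi/p_\beta$,

$$
\mathbb E[\ell_\beta\mid X]=r+\log p_\beta=\phi(r)+1+\log\pi,
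$$

so $L(\beta)$ and $D(p_\beta)$ differ by a constant. Because $L_n(\hat\beta)\le L_n(\beta^*)$,

$$
0\le D(p_{\hat\beta})-D(p_{\beta^*})=L(\hat\beta)-L(\beta^*)\le2\sup_\beta|L_n(\beta)-L(\beta)|\xrightarrow{P}0 .
$$

By continuity, compactness and uniqueness, $L-L(\beta^*)$ is bounded away from zero outside every neighborhood of $\beta^*$. Thus $\hat\beta\to\beta^*$ in probability. □

### 3.4 Bounding the bias

Katsumata (2024, equation 12) measures bias by $B(p)=|\mathbb E[(m-\mu)(r-1)]|$. His proposition 2 asserts that $B\le CD$ at $\beta^*$ when $|m-\mu|\le C$.

That inequality is false. Let $X=\pm1$ with equal probabilities, $Y=X$, and $\pi=(1+\varepsilon X)/2$ with $0<\varepsilon<1$. For the intercept-only model, the loss $1/(2p)+\log p$ is smallest at $p=1/2$. Then

$$
C=1,\qquad B=\varepsilon,\qquad D=-\tfrac12\log(1-\varepsilon^2). \tag{3}
$$

At $\varepsilon=1/2$, we have $B=0.5$ but $CD<0.15$. A square root is missing. Pinsker's inequality is also not directly applicable in general, since $f_1/p$ need not integrate to one. Lemma 1 handles both problems.

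**Proposition 2** (Corrected bias bound): If $|m-\mu|\le C$ almost surely and $D=D(p)<\infty$, then

$$
B(p)\le C\Big(D+\sqrt{D^2+2D}\Big).
$$

*Proof.* Let $V=\mathbb E|r-1|$, which is finite because $\phi(t)\ge t/2-1$. Lemma 1 with $b=\max(1,t)$ gives $(t-1)^2\le2(1+|t-1|)\phi(t)$ for every $t>0$. Take square roots, set $t=r$, and apply the Cauchy–Schwarz inequality to obtain $V^2\le2(1+V)D$. Solving for $V$ and using $B\le CV$ gives the result. □

The bound increases with $D$, so $\beta^*$ minimizes it under condition A. In (3), the ratio of its two sides tends to one as $\varepsilon\to0$.

### 3.5 Bounding the relative error and the mean squared error

I now prove the main theorem.

**Proposition 3** (Sharp bound on the relative error): Let $a\in(0,1]$, and suppose that $p\ge a\pi$ almost surely. Then

$$
\xi(p)\le\kappa(1/a)\,D(p),\qquad
\kappa(1/a)=\begin{cases}2,&a=1,\\[4pt] \dfrac{(1-a)^2}{a(1-a+a\log a)},&0<a<1.\end{cases} \tag{4}
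$$

Equality holds if and only if $p\in\{\pi,a\pi\}$ almost surely, and in particular when $p=a\pi$. Under condition A and for fixed $a$, $\beta^*$ minimizes $\kappa(1/a)D(p_\beta)$ over the model, and the value at $\hat\beta$ converges in probability to that minimum.

*Proof.* Since $0<r\le1/a$, apply (2) with $t=r$ and $b=1/a$, take expectations, and use (1). Equality holds exactly when $r\in\{1,1/a\}$ almost surely. The last sentence follows from proposition 1. □

The constants cannot be lowered. For $a<1$, take $p=a\pi$. For $a=1$, let $r$ be a constant increasing to one, so that $\xi/D\to2$. Because (2) is pointwise, $\mathbb E[(r-1)^2]\le\kappa(1/a)\mathbb E[\phi(r)]$ also holds when $p\ge a\pi$ is fitted on the same data.

It remains to pass to the MSE of $\hat\mu(p)=n^{-1}\sum_iR_iY_i/p(X_i)$. Suppose that, almost surely,

$$
\mathbb E[Y^2\mid X]\le c\qquad\text{and}\qquad\pi\ge\rho \tag{5}
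$$

for constants $c,\rho>0$. Proposition 4 of Katsumata (2024) states the bound

$$
\mathbb E[(\hat\mu(p)-\mu)^2]\le\frac{2c}{n\rho}+c\Big(1+\frac1{n\rho}\Big)\xi(p). \tag{6}
$$

This does not hold for an arbitrary working score. If $Y=c=1$, $\pi=\rho=1/10$ and $p=1/20$, the left side is $1+36/n$ and the right side is $1+30/n$. For the logistic model that he uses, however, it does hold at the DBW limit.

**Proposition 4** (Mean squared error at the limit): Assume (5) and condition A. Let the working model be logistic with an intercept, let $\beta^*$ be interior to $\Theta$, and put $p=p_{\beta^*}$. Then $\mathbb E[r]\le4/3$ and

$$
\mathbb E[(\hat\mu(p)-\mu)^2]\le\frac{5c}{3n\rho}+c\Big(1+\frac1{n\rho}\Big)\xi(p). \tag{7}
$$

If also $p\ge a\pi$ almost surely for some $a\in(0,1]$, then $\xi(p)$ may be replaced by $\kappa(1/a)\min_\beta D(p_\beta)$.

*Proof.* Since $\log t\le t/2$, we have $R/p\le2|\ell_{\beta^*}|$, so $\mathbb E[r]=\mathbb E[R/p]$ is finite. The derivative of $\ell_\beta$ in the intercept is $-(R/p_\beta-1)(1-p_\beta)$. When the intercept moves by at most one from its value in $\beta^*$, this derivative is dominated by $eR/p+1$. We may therefore differentiate under the expectation, and the first-order condition reads $\mathbb E[R-p]=\mathbb E[r]-1$. Using $R^2=R$,

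$$
0\le\mathbb E\Big[\frac{(R-2p)^2}{p}\Big]=\mathbb E[r]-4\,\mathbb E[R-p]=4-3\,\mathbb E[r].
$$

Next, assume that $\xi=\xi(p)$ is finite, as otherwise (7) is trivial. By the Cauchy–Schwarz inequality, the squared bias of $\hat\mu(p)$ is $(\mathbb E[(r-1)m])^2\le c\xi$. Its variance is at most $n^{-1}\mathbb E[RY^2/p^2]\le c\,\mathbb E[r^2]/(n\rho)$. Hence

$$
\mathbb E[(\hat\mu(p)-\mu)^2]\le c\xi+\frac{c}{n\rho}\,\mathbb E[r^2]. \tag{8}
$$

Now $\mathbb E[r^2]=\xi+2\mathbb E[r]-1\le\xi+5/3$, which proves (7). The last claim follows from proposition 3. □

Inequality (7) is strictly stronger than (6) whenever $\xi$ is finite, so (6) is not attained in this setting. In the equality case proposed by Katsumata (2024), namely $Y=\mu$ and $\pi=p=1/2$, the MSE is $\mu^2/n$ while the right side of (6) is at least $4\mu^2/n$.

Step (8) is the bias–variance argument of Tan (2020), and it is valid for every working score. With $\mathbb E[r^2]\le2+2\xi$, it gives his bound $c\xi+2c(1+\xi)/(n\rho)$ (Proposition 3 of the arXiv version). Substituting (4) gives an MSE bound that is valid for all $\beta$ with $p_\beta\ge a\pi$ and is increasing in $D(p_\beta)$. The DBW limit thus minimizes this bound.

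### 3.6 Comparison with the existing proofs

Inequality (2) is not new. It is Lemma 27 in the arXiv version of Shrotriya and Neykov (2022), the closest earlier work I know. Sason and Verdú (2016) developed the general method of comparing divergences through pointwise inequalities, including the case of bounded likelihood ratios. Table 1 lists the routes to (2).

**Table 1.** Routes to the scalar inequality

| Route | Constant | What must be established |
|---|---|---|
| Tan (2020) | $5/(3a)$ for $a\le1/2$, not sharp | A calculus estimate ending in a numerical check |
| Shrotriya and Neykov (2022) | Sharp | The derivative of $\phi(t)/(t-1)^2$, and then the sign of $(t^2-1)/(2t)-\log t$ |
| Integral representation | Sharp | The identity $\phi(t)=(t-1)^2\int_0^1s(1-s+st)^{-1}ds$, and monotonicity of the integrand in $t$ |
| Lemma 1 | Sharp | The sign of $(t-1)(\kappa-2t)$ |

The identity in the third row is a form of Taylor's formula. It is also a pointwise version of the integral relation studied by Nishiyama and Sason (2020), who trace its history. That route is the shortest earlier one I know, and my gain over it lies in the tools needed rather than in the number of lines. Lemma 1 needs no representation to be found and verified, and no monotonicity theorem for the quotient. It also yields the estimate $\kappa(b)\le2b$ used in proposition 2. Katsumata's own proofs of propositions 3 and 4 are in his Supplementary Material C, which I was unable to consult, so they are not in the table.

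The ingredients are classical. Inequality (2) bounds the logarithm by a parabola that is tangent at one point and meets it at the end of the range. Bennett (1962) used this device for the exponential function, and Rolle's theorem is the standard tool for such interpolation. The Cauchy–Schwarz step in proposition 2 follows the familiar proof of Pinsker's inequality associated with Kemperman (1969). I have not seen the bound $\mathbb E[r]\le4/3$ elsewhere.

## 4. Conclusions

When the working score is at least a fixed fraction of the true score, the sharp relative error bound for the DBW follows from the sign of one factored derivative. The same lemma gives a valid bias bound for outcomes with bounded conditional mean. Under the assumptions of proposition 4, one square and the first-order condition for the intercept give the MSE bound, with $5/3$ in place of $2$.

The MSE results evaluate the weights at fixed or limiting coefficients. They do not account for the finite-sample effect of estimating the coefficients and the mean from the same data, which would require a separate analysis.
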